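# Newton-CG methods with nullity-dependent complexity for unconstrained optimization with Hölder continuous Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding an $\epsilon$-stationary point of a nonconvex function with a compact level set and a $\nu$-Hölder continuous Hessian. Zeng, Zhang and He give a parameter-free Newton-CG method with complexity $\mathcal O(\epsilon^{-(2+\nu)/(1+\nu)})$. We show that, under the same assumptions, this exponent can be lowered for every objective. The new exponent depends on the largest nullity $\kappa$ of the Hessian at a second-order stationary point, rather than on the dimension. Up to logarithmic factors, one parameter-free randomized method needs $\epsilon^{-\beta_\kappa}$ oracle calls in expectation, where $\beta_\kappa=\frac{2+\nu}{1+\nu}\cdot\frac{\kappa}{\kappa+4+2\nu}$. When $\kappa\le1$, its cost is nearly logarithmic in $1/\epsilon$. The method keeps the earlier worst-case bound, and its Newton-CG steps have local order $1+\nu$. The exponent $\beta_\kappa$ is optimal for $\kappa\ge11$.

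## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is twice continuously differentiable, its level set at the initial point $x^0$ is compact, and its Hessian is $(H_f,\nu)$-Hölder continuous near that set. The goal is an $\epsilon$-stationary point: a point of the level set with $\|\nabla f(x)\|\le\epsilon$.

Zeng, Zhang and He [17, Theorems 3 and 4] find one in $\mathcal O(\Delta_fH_f^{1/(1+\nu)}\epsilon^{-(2+\nu)/(1+\nu)})$ iterations, where $\Delta_f=f(x^0)-\min f$. Their method needs neither $\nu$ nor $H_f$, and it has order $\min\{1+\nu,3/2\}$ at nondegenerate minimizers. A single zero eigenvalue at the solution leaves only the global bound.

The matching lower bounds [3, 4] use objectives whose extent or dimension grows as $\epsilon\to0$. On a cube of fixed dimension $n$, smaller exponents are known. For $\nu=1$ and $n\ge5$, Sun and Bao [15] proved that the optimal randomized exponent is $3n/(2n+12)$. This gain fades as $n$ grows.

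**Contributions.** Let $\kappa$ be the largest nullity of $\nabla^2f$ at a second-order stationary point in the level set, and put
$$\beta_k:=\frac{2+\nu}{1+\nu}\cdot\frac{k}{k+4+2\nu}.$$

- We give a method whose only input is $x^0$. Its expected number of oracle calls is $\mathcal O(\epsilon^{-\beta_\kappa}\ln^5(1/\epsilon))$ for $\kappa\ge2$. For $\kappa\le1$, every run takes $\mathcal O(\ln(1/\epsilon)(\ln\ln(1/\epsilon))^3)$ calls. We assume no growth condition or error bound, and solutions need not be isolated.
- Every run also satisfies the worst-case bound of [17]. The local order of the Newton-CG steps is $1+\nu$.
- For $k\ge11$ and every $\nu\in(0,1]$, no randomized method has an exponent below $\beta_k$ on problems of nullity at most $k$.

For example, $\nu=1$ and $\kappa=3$ give the exponent $1/2$ in every dimension. The exponent of [17] is $3/2$, and that of [15] tends to $3/2$ with $n$. For $\nu=1$ and $n\ge2$, our exponent is below that of [15] whenever $\kappa<n$.

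The improvement concerns oracle calls as $\epsilon\to0$. Its constant can be very large, and the method uses eigendecompositions and exact subproblem solves in addition to CG.

**Related literature.**

*Dimension-free bounds.* The exponent $(2+\nu)/(1+\nu)$ is attained by regularized Newton methods [8, 11] and by Newton-CG methods [9, 13, 17, 19]. Our basic step combines the capped CG procedure of [13], regularization inside a trust region [6], and damping by the smallest gradient seen so far [19]. For $\nu=1$, local order two was obtained in [19].

*Fixed dimension.* Vavasis [16] first used global probing to beat the dimension-free rate. Trapping methods followed [2, 10, 18], and the one-dimensional problem has logarithmic complexity [5]. Sun and Bao [14, 15] settle the box-constrained problem for $\nu=1$. In particular, the value $\beta_n$ for $\nu=1$ and $n\ge5$ is theirs, and we claim no priority for the full-dimensional case. Our random warm start is an idea of Aldous [1]. Hiding the exit of a descending path, as our lower bound does, also appears in [20].

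*Singular minimizers.* Fast local rates are known under the Polyak–Łojasiewicz condition [12] and under fourth-order growth [7]. The latter work follows a manifold of slow growth. We use the related, classical Lyapunov–Schmidt reduction. Our contribution is to build such reductions adaptively and search across them, so that $\kappa$ replaces $n$.

**Organization.** Section 2 states the assumptions. Section 3 analyzes a Newton-CG routine, and Section 4 builds the main method from it. Section 5 gives the lower bound and Section 6 concludes. Proofs are in Appendix A, and Appendix B recalls capped CG.

**Notations.** Norms are Euclidean or spectral, and $B(x,t)$ is a closed ball. The eigenvalues of $\nabla^2f(x)$ are $\lambda_1(x)\le\dots\le\lambda_n(x)$, with $\lambda_{n+1}:=+\infty$. The *best* of several points is one with the least value of $f$. Ties are broken by fixed rules. We write $s:=2+\nu$.

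## 2 Preliminaries and basic assumptions

The following conditions are implied by Assumptions 1 and 2 of [17].

**Assumption 1.** The set $\mathcal L:=\{x:f(x)\le f(x^0)\}$ is compact.

**Assumption 2.** There are $\nu\in(0,1]$ and $H_f\ge1$ such that $\|\nabla^2f(x)-\nabla^2f(y)\|\le H_f\|x-y\|^\nu$ for all $x,y$ within distance one of $\mathcal L$.

Let $U_g,U_H\ge1$ bound $\|\nabla f\|$ and $\|\nabla^2f\|$ on $\mathcal L$. Let $m_x$ be the quadratic Taylor polynomial of $f$ at $x$. In any ball on which the Hölder bound holds,
$$|f(y)-m_x(y)|\le\tfrac12H_f\|y-x\|^s,\qquad\|\nabla f(y)-\nabla m_x(y)\|\le H_f\|y-x\|^{1+\nu}.\tag{1}$$

An oracle call returns $f$, $\nabla f$ and $\nabla^2f$ at one point. Let $N_\epsilon$ count all calls up to the first one at an $\epsilon$-stationary point. For $0<\epsilon<1/20$, set
$$r:=\big(\epsilon/(16H_f)\big)^{1/(1+\nu)},\qquad\ell_\epsilon:=\log_2\big(2U_g/(\epsilon r)\big).$$
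For $\omega\ge0$, define
$$\Sigma_\omega:=\{x\in\mathcal L:\|\nabla f(x)\|\le\omega,\ \lambda_1(x)\ge-\omega\},\qquad\kappa:=\max_{x\in\Sigma_0}\dim\ker\nabla^2f(x).$$

Let $\max\{\kappa,1\}\le k\le n$. By compactness, $\lambda_{k+1}\ge3\mu$ on $\Sigma_0$ for some $\mu>0$. Put
$$\rho_0:=\tfrac19\min\big\{1,(\mu/(4H_f))^{1/\nu}\big\},\qquad\rho_1:=\frac{\mu\rho_0}{2(U_H+\mu)}.$$
The compact sets $\Sigma_\omega$ decrease to $\Sigma_0$ as $\omega\downarrow0$. Hence, for all small $\omega>0$,
$$\lambda_{k+1}\ge2\mu\ \text{ on }\Sigma_\omega,\qquad\omega\le\mu\rho_0/2.\tag{2}$$
Thus (2) is a consequence of the assumptions.

Fix any $(k,\mu,\omega)$ satisfying (2). Let $J$ be the largest size of a subset of $\Sigma_\omega$ whose pairwise distances exceed $\rho_1$. If $\Sigma_0$ is finite, then $J\le|\Sigma_0|$ for small $\omega$. The notation $\mathcal O_*$ hides constants depending only on $k,\nu,H_f,U_g,U_H,\Delta_f,\mu,\omega$ and $J$. They have no further dependence on $n$.

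## 3 A radius-adaptive Newton-CG method

### 3.1 Algorithm framework

The main method needs a descent routine whose steps have bounded length. The routine below uses one call to `CappedCG` and one oracle call per step. All our algorithms stop if an iterate has zero gradient.

**Algorithm 1:** $\mathrm{NCG}(x,h,T)$, for $x\in\mathcal L$ and $h\in(0,1]$.

Set $\rho=h$. Repeat the following $T$ times, then return $x$.

1. Let $g=\nabla f(x)$, and let $\tau$ be the least gradient norm among the iterates of this run. Set $\sigma=\tau/(8\rho)$.
2. Apply `CappedCG` to $(\nabla^2f(x)+2\sigma I)d=-g$ with accuracy $1/2$.
3. For output SOL, set $p=\min\{1,\rho/\|d\|\}d$. For output NC, set $p=\pm\rho d/\|d\|$ with $g^{\rm T}p\le0$.
4. Replace $x$ by $x+p$ if either condition below holds. Otherwise halve $\rho$.
   - (a) $f(x+p)\le f(x)-\tau\rho/32$.
   - (b) $f(x+p)\le f(x)$ and $\|\nabla f(x+p)\|\le\tau/2$.

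### 3.2 Global complexity bound

Assumptions 1 and 2 are in force throughout Sections 3 and 4. The results of this section are proved in Appendix A.2.

**Lemma 1.** If $T\ge2\ell_\epsilon$, then $\mathrm{NCG}(x,h,T)$ either visits an $\epsilon$-stationary point or decreases $f$ by at least $\frac18TH_f\min\{h,r\}^s$.

The decrease cannot exceed $\Delta_f$, and $H_fr^s=\epsilon r/16$. This recovers the bound of [17].

**Theorem 1.** With $h=1$, Algorithm 1 visits an $\epsilon$-stationary point within
$$\mathcal O\big(\Delta_fH_f^{1/(1+\nu)}\epsilon^{-(2+\nu)/(1+\nu)}+\ell_\epsilon\big)\tag{3}$$
steps. The implied constant is absolute.

### 3.3 Local superlinear convergence

Near a nondegenerate minimizer the radius stays fixed, so the damping is proportional to the gradient norm.

**Theorem 2.** Let $x^*$ be a local minimizer with $\nabla^2f(x^*)\succ0$. If Algorithm 1 starts with $h=1$ at a point of $\mathcal L$ close enough to $x^*$, then every step is accepted, and for some constant $C$,
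$$\|x^{i+1}-x^*\|\le C\|x^i-x^*\|^{1+\nu}\le\tfrac12\|x^i-x^*\|.$$

## 4 A universal Newton-CG method with reduced-space probing

### 4.1 Algorithm framework

The method works in epochs $j=1,2,\dots$, with $T=2^j$. Since $\kappa$ is unknown, it tries several values of $k$ and keeps a list $\mathcal A_k\subset\mathcal L$ of centers for each.

For $a\in\mathcal A_k$, let the columns of $P_a$ be orthonormal eigenvectors for the $k$ smallest eigenvalues of $\nabla^2f(a)$. Let $Q_a$ complete the eigenbasis. For $u\in\mathbb R^k$, define the *corrected point* $c_a(u)$ by starting at $y=a+P_au$ and taking $j^2$ steps
$$y\leftarrow y-Q_a\big(Q_a^{\rm T}\nabla^2f(y)Q_a\big)^{-1}Q_a^{\rm T}\nabla f(y).$$
Stop early if the matrix is singular, and take no step if $k=n$. Let $\mathrm{TR}(c,t)$ denote a minimizer of $m_c$ over $B(c,t)$.

For $k=1$ we use a bracketing search.

**Algorithm 2:** Bracket.

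1. Compute $c_a(u)$ for all $a\in\mathcal A_1$ and all grid points $u\in j^{-1}\mathbb Z\cap[-1,1]$. Replace $x$ by the best of these points and $x$. This $x$ is the only *test point*.
2. For each $a\in\mathcal A_1$ such that $u=P_a^{\rm T}(x-a)$ satisfies $|u|\le1-2/j$, do the following.
   - Choose grid points $u^-<u<u^+$ whose distances from $u$ lie in $[1/j,2/j]$.
   - Repeat $T$ times: insert the two midpoints, and among the three interior points keep one minimizing $f\circ c_a$, together with its two neighbors.

For $k\ge2$, set $h=\min\{1,57k(2j^2/T)^{2/k}\}$. A *cell* is a pair $z=(a,u)$ with $a\in\mathcal A_k$ and $u\in(h/\sqrt k)\mathbb Z^k\cap[-1,1]^k$. To *probe* it is to compute and evaluate $y_z:=\mathrm{TR}(c_a(u),3h)$. The cells near a point $x$ form the set
$$\mathcal N(x):=\{(a,u):\|u-P_a^{\rm T}(x-a)\|\le9h\}.$$
This set ranges over all centers, which lets the search pass from one reduction to another.

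**Algorithm 3:** Explore.

1. Probe $T$ independent uniformly random cells. Replace $x$ by the best of $x$ and their points $y_z$, and set $\bar f=f(x)$.
2. Set $x'=\mathrm{NCG}(x,h,T)$.
3. Mark $\mathcal N(x')$. Repeatedly probe a marked cell $z$ not yet treated in this step, and mark $\mathcal N(y_z)$ if $f(y_z)<\bar f$. Stop when no untreated marked cell remains, or after $T$ probes. The search is *complete* if none remains.
4. Let $x''$ be the best of $x'$ and the points $y_z$ from Step 3. Set $x=\mathrm{NCG}(x'',h,T)$. The iterates of this run, including $x''$, are the *test points*.

**Algorithm 4:** The universal method.

Set $x=x^0$ and $\mathcal A_k=\{x^0\}$ for all $k$. For $j=1,2,\dots$, with $T=2^j$:

1. Set $x=\mathrm{NCG}(x,1,j^3T)$.
2. For $k=1,\dots,\min\{j,n\}$, perform *round* $(j,k)$:
   - Run Bracket if $k=1$, and Explore otherwise.
   - Evaluate $\mathrm{TR}(y,2^{-i})$ for every test point $y$ and $1\le i\le j$. Replace $x$ by the best of these points and $x$.
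   - Add to $\mathcal A_k$ a test point farthest from $\mathcal A_k$.

The value $f(x)$ never increases. Each round uses at most $j$ centers, and a probe costs $\mathcal O(j^2)$ calls. The first $j$ epochs therefore cost $\mathcal O(j^32^j)$ calls, with an absolute constant.

### 4.2 Global complexity bound

From now on, $k$ is the integer fixed in (2). The lemmas below concern epochs $j\ge j_0$, where $j_0=\mathcal O_*(1)$ is specified in Appendix A.1. Their proofs are in Appendix A.3.

Call round $(j,k)$ *regular* if every test point lies in $\Sigma_\omega$ and within $\rho_1$ of a center present at the start of the round. An irregular round either lowers $f$ by a fixed amount or finds a new part of $\Sigma_\omega$.

**Lemma 2.** At most $J'=\mathcal O_*(1)$ rounds $(j,k)$ with $j\ge j_0$ are irregular.

For $k=1$, one regular round with a logarithmic budget is enough.

**Lemma 3.** There is $C=\mathcal O_*(1)$ such that, if $k=1$, round $(j,1)$ is regular and $T\ge C\ln(1/\epsilon)$, then an $\epsilon$-stationary point is evaluated by the end of that round.

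For $k\ge2$, sampling leaves few cells below $\bar f$. A complete search then bounds how far the last run of NCG can descend.

**Lemma 4.** For $k\ge2$, the search in round $(j,k)$ is complete with probability at least $1-4^{-j}$.

**Lemma 5.** Suppose that $k\ge2$, round $(j,k)$ is regular, its search is complete, and
$$T\ge2\ell_\epsilon,\qquad T>216\max\{1,(h/r)^s\}.\tag{4}$$
Then the round visits an $\epsilon$-stationary point.

These lemmas give our main result. One may always take $k=\max\{\kappa,1\}$.

**Theorem 3.** Under Assumptions 1 and 2, Algorithm 4 has the following properties.

1. On every run, $N_\epsilon$ is bounded by (3).
2. If $k=1$, then on every run $N_\epsilon=\mathcal O_*\big(\ln(1/\epsilon)(\ln\ln(1/\epsilon))^3\big)$.
3. If $k\ge2$, then $\mathbb E N_\epsilon=\mathcal O_*\big(\epsilon^{-\beta_k}\ln^5(1/\epsilon)\big)$.

Since $\beta_k<(2+\nu)/(1+\nu)$ for all $k$, the exponent improves for every objective covered by [17].

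### 4.3 Local superlinear convergence

Suppose that the points $x$ of Algorithm 4 converge to a nondegenerate local minimizer. Theorem 2 then applies to Step 1 of every late epoch. That step makes up a fixed fraction of all calls so far. Hence $N_\epsilon=\mathcal O(\ln\ln(1/\epsilon))$ on such a run, with a constant depending on the run.

## 5 A matching lower bound

The next theorem uses a family on which the constant in Theorem 3 is uniformly bounded. It is proved in Appendix A.4.

**Theorem 4.** Let $\nu\in(0,1]$, $n\ge k\ge11$ and $\vartheta>0$, and let $\epsilon$ be small enough. For every randomized algorithm making at most $\epsilon^{-\beta_k+\vartheta}$ oracle calls, there is an instance on which, with probability at least $1/2$, it fails to return a point of $\mathcal L$ with gradient norm at most $\epsilon$.

The instance satisfies Assumptions 1 and 2 and (2) with $H_f=U_H=1$, $U_g=2$, $\Delta_f\le1$ and $\mu=1/2$. The value of $\omega$ and a bound on $J$ depend only on $k$ and $\nu$.

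## 6 Conclusion

On a compact level set, the accuracy exponent is governed by the nullity of the Hessian, and a method can adapt to the nullity without knowing it. We have not determined the optimal exponent for $2\le\kappa\le10$. By [15], $\beta_n$ is not optimal on the cube when $\nu=1$ and $n\le4$. Our constant is exponential in the number $J'$ of Lemma 2, and we make no claim about practical performance.

## Appendix A. Proofs

### A.1 Supporting lemmas

Let $\bar t\le1/2$ be the largest power of two with $H_f\bar t^\nu\le\omega/2$ and $U_H\bar t\le\omega$. Choose $j_0=\mathcal O_*(1)$ so that every $j\ge j_0$ satisfies
$$j\ge\max\{k,2/\nu,2/\rho_0\},\qquad2^{-j}\le\bar t,$$
and, when $k\ge2$,
$$h\le\rho_0,\qquad72H_fh^\nu\le\mu,\qquad T\ge j(19\sqrt k)^k.$$

**Lemma 6.** Let $x\in\Sigma_\omega$ and $a\in\mathcal L$ satisfy $\|x-a\|\le\rho_1$, and let $j\ge j_0$. On $\|u\|\le2\rho_0$ there is a $\frac43$-Lipschitz map $\hat x(u)=a+P_au+Q_av(u)$ such that
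$$Q_a^{\rm T}\nabla f(\hat x(u))=0,\qquad\|c_a(u)-\hat x(u)\|\le9^{-T}.$$
For $u=P_a^{\rm T}(x-a)$ we also have $f(\hat x(u))\le f(x)-\frac{3\mu}8\|x-\hat x(u)\|^2$.

*Proof.* The case $k=n$ is trivial. On $B(a,9\rho_0)$, the Hessian differs from $\nabla^2f(a)$ by at most $\mu/4$. By (2),
$$A:=Q_a^{\rm T}\nabla^2f(a)Q_a\succeq\mu I,\qquad\|\nabla f(a)\|\le\omega+(U_H+\mu)\rho_1\le\mu\rho_0.$$
Write points as $a+P_au+Q_av$. The map $\Psi_u(v)=v-A^{-1}\nabla_vf(u,v)$ is $\frac14$-Lipschitz in each variable, because the mixed Hessian block vanishes at $a$. Also $\|\Psi_0(0)\|\le\rho_0$.

For $\|u\|\le2\rho_0$, the map $\Psi_u$ is therefore a contraction of $B(0,2\rho_0)$ into itself. Its fixed point $v(u)$ is $\frac13$-Lipschitz. Since $\nabla^2_{vv}f\succeq\frac{3\mu}4I$, the last claim follows from strong convexity.

Let $e_i$ be the distance from the $i$th Newton iterate to $\hat x(u)$, so $e_0\le2\rho_0$. By (1),
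$$e_{i+1}\le\tfrac{4H_f}{3\mu}e_i^{1+\nu}\le(9\rho_0)^{-\nu}e_i^{1+\nu}.$$
Inductively, the iterates stay in $B(a,6\rho_0)$ and $e_i\le3^{-(1+\nu)^i}$. Finally, $(1+\nu)^{j^2}\ge2^{\nu j^2}\ge2T$. ∎

**Lemma 7.** Let $k\ge2$, $j\ge j_0$ and $\delta:=27H_fh^s$. Every test point $x$ of a regular round has a cell $z$ such that:

1. $z\in\mathcal N(y)$ whenever $\|y-x\|\le8h$;
2. $f(y_z)\le f(x)+\delta$;
3. if $f(x)\le f(y_z)$, then $\|y_z-x\|\le7h$.

*Proof.* Take a center $a$ within $\rho_1$ of $x$, and put $u=P_a^{\rm T}(x-a)$. Choose $z=(a,\bar u)$ with $\|\bar u-u\|\le h$. This gives the first claim.

Since $9^{-T}\le h$, Lemma 6 gives $\|c_a(\bar u)-\hat x(u)\|\le3h$. Thus $\hat x(u)$ is feasible in the subproblem defining $y_z$. Applying (1) at both points,
$$f(y_z)\le f(\hat x(u))+H_f(3h)^s\le f(x)-\tfrac{3\mu}8\|x-\hat x(u)\|^2+\delta.$$
This proves the second claim. If $f(x)\le f(y_z)$, then $\|x-\hat x(u)\|^2\le72H_fh^s/\mu\le h^2$. Hence $\|y_z-x\|\le3h+3h+h$. ∎

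### A.2 Proof of Section 3

**Proof of Lemma 1.** Suppose that all iterates have gradient norm above $\epsilon$. We first show that a step with $\rho\le r$ is accepted. For such a step, $H_f\rho^\nu\le\sigma/2$.

For output SOL, put $b=d^{\rm T}(\nabla^2f(x)+2\sigma I)d\ge0$ and write $p=td$ with $t\in(0,1]$. Lemma 8 gives
$$m_x(x+p)-f(x)=-(t-t^2/2)b-\sigma\|p\|^2.$$
For output NC, the left side is at most $-\sigma\|p\|^2/2$. In both cases, (1) yields $f(x+p)\le f(x)-\sigma\|p\|^2/4$.

If $\|p\|=\rho$, this is condition (a). Otherwise $p=d$ has type SOL, and
$$\|\nabla f(x+d)\|\le\tfrac94\sigma\|d\|+H_f\|d\|^{1+\nu}\le\tfrac{11}4\sigma\rho\le\tau/2,\tag{5}$$
so condition (b) holds.

There are thus at most $\log_2(2/r)$ rejections, and $\rho\ge\min\{h,r/2\}$ throughout. At most $\log_2(U_g/\epsilon)$ steps satisfy (b). At least $T/2$ steps therefore satisfy (a). Each decreases $f$ by at least $\epsilon\min\{h,r\}/64\ge H_f\min\{h,r\}^s/4$. ∎

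**Proof of Theorem 2.** Near $x^*$ we have $\nabla^2f\succeq\lambda I$ for some $\lambda>0$, and $\|\nabla f(x)\|$ is comparable to $\|x-x^*\|$. Suppose that $\rho=1$ and $\tau=\|g\|$, as at the first step.

The output must be SOL. Lemma 8 gives $\|d\|\le\|g\|/\lambda<1$, so $p=d$. For $x$ close enough to $x^*$,
$$f(x+d)-f(x)\le-\tfrac\lambda2\|d\|^2+\tfrac{H_f}2\|d\|^s\le0.$$
Since $\sigma=\|g\|/8$, the first inequality in (5) gives $\|\nabla f(x+d)\|=\mathcal O(\|g\|^{1+\nu})$. Hence (b) and the stated error bounds hold. The relations $\rho=1$ and $\tau=\|g\|$ persist, and induction completes the proof. ∎

### A.3 Proof of Section 4

**Proof of Lemma 2.** Let $y\notin\Sigma_\omega$ be a test point. A step of length $\bar t$ along the negative gradient, or along a suitably signed lowest eigenvector, lowers $m_y$ by at least $\omega\bar t^2/2$. By (1),
$$f(\mathrm{TR}(y,\bar t))\le f(y)-\omega\bar t^2/4.$$
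The value $f(y)$ is at most the value at the start of the round. So at most $4\Delta_f/(\omega\bar t^2)$ rounds have such a test point.

Every other irregular round adds a point of $\Sigma_\omega$ farther than $\rho_1$ from all earlier centers. This happens at most $J$ times. Take $J'=J+\lceil4\Delta_f/(\omega\bar t^2)\rceil$. ∎

**Proof of Lemma 3.** Let $x$ be the test point, and let $a$ be a center within $\rho_1$ of it. Put $\phi=f\circ\hat x$ and $\tilde\phi=f\circ c_a$. The bracket for $a$ lies in $[-2\rho_0,2\rho_0]$.

On this interval, Lemma 6 gives $0\le\tilde\phi-\phi\le e$ with $e=\mathcal O_*(9^{-T})$. Also $\phi'(u)=P_a^{\rm T}\nabla f(\hat x(u))$ is $\mathcal O_*(1)$-Lipschitz, and $|\phi'(u)|=\|\nabla f(\hat x(u))\|$.

The initial triple satisfies $\phi(u)\le f(x)\le\tilde\phi(u^\pm)$. Hence
$$\tilde\phi(u)\le\min\{f(x),\tilde\phi(u^-),\tilde\phi(u^+)\}+e,$$
and each update preserves this inequality. After $T$ updates, both gaps lie in $[2^{-T}/j,2^{1-T}/j]$. Expanding $\phi$ on both sides of $u$ gives
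$$|\phi'(u)|=\mathcal O_*(2^{-T}+j2^Te)=\mathcal O_*(2^{-T}).$$
Thus $\|\nabla f(c_a(u))\|=\mathcal O_*(2^{-T})$ and $f(c_a(u))\le f(x)+e$.

If Step 1 of the epoch found no $\epsilon$-stationary point, Lemma 1 gives $f(x)\le f(x^0)-H_fr^s/8$. For a suitable $C$, the point $c_a(u)$ then lies in $\mathcal L$ and is $\epsilon$-stationary. ∎

**Proof of Lemma 4.** Condition on the past. This fixes the set $Z$ of cells and all points $y_z$. We have
$$|Z|\le j(3\sqrt k/h)^k,\qquad|\mathcal N(y)|\le b:=j(19\sqrt k)^k,\qquad b|Z|\le T^2/(4j^2).$$
Put $w=\lfloor T/b\rfloor\ge T/(2b)$. If $w\ge|Z|$, the search is complete.

Otherwise, order the cells by $f(y_z)$. If one of the first $w$ cells is sampled, at most $w-1$ cells satisfy $f(y_z)<\bar f$. At most $bw\le T$ cells are then marked, so the search is complete. The probability of missing all $w$ cells is at most
$$\exp(-Tw/|Z|)\le e^{-2j^2}\le4^{-j}.\qquad∎$$

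**Proof of Lemma 5.** Suppose not. By Lemma 1 and (4), both runs of NCG in Explore decrease $f$ by more than $\delta$. In particular, $f(x'')\le f(x')<\bar f-\delta$.

Call a point $y$ *expanded* if all of $\mathcal N(y)$ is marked. The point $x''$ is expanded. We show by induction that every test point is within $8h$ of an expanded point.

Let $x$ be a test point with this property, and let $z$ be its cell from Lemma 7. Then $z$ is marked, and hence probed. Therefore
$$f(x)\le f(x'')\le f(y_z)\le f(x)+\delta<\bar f.\tag{6}$$
It follows that $y_z$ is expanded and $\|y_z-x\|\le7h$. The next test point is within $h$ of $x$, which completes the induction.

Thus (6) holds at the last test point. The second run decreases $f$ by at most $\delta$, a contradiction. ∎

**Proof of Theorem 3.** Let $j^*$ be the first epoch that evaluates an $\epsilon$-stationary point. Then $N_\epsilon=\mathcal O((j^*)^32^{j^*})$.

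*Part 1.* Step 1 succeeds once $j^32^j$ exceeds the bound of Theorem 1. Consecutive values of $j^32^j$ have ratio at most $16$.

*Part 2.* Among any $J'+1$ consecutive epochs from $j_0$ on, one has a regular round. Lemma 3 gives $2^{j^*}=\mathcal O_*(\ln(1/\epsilon))$.

*Part 3.* We have $h^s=\mathcal O_*((j^2/T)^{2s/k})$ and $r^{-sk/(k+2s)}=(16H_f/\epsilon)^{\beta_k}$. So (4) holds whenever $T\ge Cj^2\epsilon^{-\beta_k}$, for some $C=\mathcal O_*(1)$. In particular, it holds for all $j\ge j_\epsilon$, where $j_\epsilon\ge j_0$ and
$$2^{j_\epsilon}=\mathcal O_*\big(\epsilon^{-\beta_k}\ln^2(1/\epsilon)\big).$$

Let $i\ge j_\epsilon$. By Lemmas 2 and 5, the event $j^*>i+J'$ requires an incomplete search in one of the rounds $(i,k),\dots,(i+J',k)$. By Lemma 4, its probability is at most $2\cdot4^{-i}$. Consequently,
$$\mathbb EN_\epsilon=\mathcal O_*\Big(j_\epsilon^32^{j_\epsilon}+\sum_{i\ge j_\epsilon}i^32^i4^{-i}\Big)=\mathcal O_*\big(\epsilon^{-\beta_k}\ln^5(1/\epsilon)\big).\qquad∎$$

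### A.4 Proof of Section 5

We build a random function on a long cylinder, show that the end of its descending path is hard to locate, and coil the cylinder into a ball. Apart from $k,\nu,s,\epsilon,\vartheta$, symbols here are local to this subsection.

**Part 1. Construction.** Put $m=k-1$ and $\gamma=s^{-1/2}$. Fix $L\ge2$ with $\beta_k\gamma^L<\vartheta$, and let $T\to\infty$. Constants may depend on $k,\nu,L$. For $0\le\ell\le L$, define
$$t_\ell=T^{\gamma^{L-\ell}},\qquad h_\ell=t_\ell^{1/s},\qquad v_\ell=t_\ell^{1/m}.$$
Let $\Lambda_\ell=v_\ell^2h_\ell$ for $\ell<L$, and $\Lambda_L=h_L(Th_L)^{1/m}$. Since $\gamma-\gamma^2>1/5\ge2/m$, there is $c>0$ with
$$v_\ell h_\ell\le\Lambda_\ell\le T^{-c}t_\ell^\gamma.\tag{7}$$
Note that $t_\ell^\gamma=t_{\ell-1}=h_{\ell+1}$ whenever these are defined.

Write points as $(x,z)\in\mathbb R^m\times\mathbb R$, and call $z$ time. Fix a smooth nonincreasing function $\theta$ that equals $1$ on $[0,1]$, vanishes on $[2,\infty)$, and is concave where $\theta\ge1/4$. On the latter set, $1-\theta\le|\theta'|$. A *bump* is a function $\theta_{p,R}(x)=\theta(\|x-p\|/R)$.

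Each level $\ell$ has a *window* $\chi_\ell(x,z)$, active at certain times. A *block* of level $\ell$ with entry $p_0$ takes $\chi_\ell$ from $\theta_{p_0,h_\ell}$ to a bump of the same radius centered at a random *exit*.

At level $0$, the center moves straight to an exit uniform in $B(p_0,\Lambda_0)$.

At level $\ell\ge1$, put $b=b_\ell=\lfloor t_\ell/t_{\ell-1}\rfloor$. Draw $p_1,\dots,p_b$ independently and uniformly from $B(p_0,\Lambda_\ell)$. The exit is $p_b$. Write $h=h_\ell$, $v=v_{\ell-1}$, $R=vh$ and $w=vh_{\ell-1}$. Stage $i=1,\dots,b$, with $p=p_{i-1}$, has six steps.

- **S1.** Activate $\chi_{\ell-1}=\theta_{p,3h}$ and shrink its radius to $h_{\ell-1}$.
- **S2.** Run a fresh block of level $\ell-1$, translated to have entry $p$. Let $e$ be its exit.
- **S3.** Enlarge the radius of $\chi_{\ell-1}$ to $w$.
- **S4.** Enlarge the radius of $\chi_\ell$ to $R$. Move the center of $\chi_{\ell-1}$ straight to $d=e+u$, for a fresh $u$ uniform in $B(0,R/4)$. Then *fade* $\chi_\ell$ from $\theta_{p,R}$ to $\theta_{d,h}$ through convex combinations.
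- **S5.** Enlarge the radius of $\chi_{\ell-1}$ to $3h$ and deactivate it.
- **S6.** Move the center of $\chi_\ell$ straight from $d$ to $p_i$.

Each change follows a fixed smooth monotone profile that is constant near its ends. It lasts $\Lambda_\ell$, except in S4 at level $L$. There the radius grows through $\mathcal O(\ln T)$ factors of at most two. Each enlargement, the move and the fade last $h_L$. This S4 is preceded by a pause of independent uniform length in $[0,t_{L-1}]$, and followed by a pause that brings the total to $t_{L-1}$.

A block of level $\ell$ has deterministic duration $\mathcal O(t_\ell)$. Run one block of level $L$, with entry $0$, on $[0,Z]$. Then $T/2\le Z=\mathcal O(T)$.

Define a clock $a$ with $a(0)=0$. Set $a'=v_{L-1}$ during each S4 of level $L$, and $a'=1$ at time distance at least $h_L$ from these steps. Interpolate with the fixed profile. By (7), $a$ grows by $\mathcal O(t_{L-1})$ per stage. The number $K:=8a(Z)$ is deterministic.

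For a level $\ell<L$ last activated at time $z_\ell$, put $D_\ell=2t_\ell+2(a(z)-a(z_\ell))$. Put $D_L=a+K$. Starting from $U=0$ below the lowest active level, define
$$U_\ell=\chi_\ell U_{\ell-1}+(1-\chi_\ell)D_\ell,\qquad F=U_L-a-K.$$
Then $0\le U_\ell\le D_\ell=\mathcal O(t_\ell)$ and $D_\ell-U_{\ell-1}\ge t_\ell$ for large $T$. With $\pi_\ell=\prod_{i\ge\ell}\chi_i$,
$$F=-\chi_L(a+K)+\sum_{\ell<L\text{ active}}\pi_{\ell+1}(1-\chi_\ell)D_\ell.\tag{8}$$

Outside $[0,Z]$, keep $\chi_L$ at rest and let $a'=1$. Multiply $F$ by a smooth cutoff in $z$ at scale $h_L$, equal to $1$ on $[0,Z]$ and supported in $[-h_L,Z+h_L]$. Then $F(0,0)=-K$, and $F>-K$ for $z<0$.

**Part 2. Smoothness.** The term of level $\ell<L$ in (8) vanishes near its activation and deactivation times. Hence $F$ is smooth.

For $1\le q\le3$, the $q$th derivatives of $\chi_\ell$ are $\mathcal O(h_\ell^{-q})$. For the fast move in S4, this holds because the center has $q$th derivative $\mathcal O(vh_L^{1-q})$ while the radius is $vh_{L-1}$. Moreover, $a^{(q)}=\mathcal O(t_{L-1}h_L^{-q})$, and $a'=1$ whenever a level below $L-1$ is active. Therefore
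$$\text{the term of level $\ell$ in (8) has $q$th derivatives }\mathcal O(h_\ell^{s-q}),\qquad1\le q\le3,\tag{9}$$
where the first term has level $L$.

**Part 3. Gradient bound.** We claim that $\|\nabla F\|\ge c_0>0$ whenever $F\le-K$ and $0\le z\le Z$. At such a point $\chi_L\ge8/9$, since $F\ge-\chi_L(a+K)$.

Let $\pi$ be the product of all active windows, and put $G_\ell=\pi_{\ell+1}(D_\ell-U_{\ell-1})\ge0$. Let $\partial_r$ differentiate in $x$ away from the center of the lowest active window; at that center, use any direction. Differentiating the recursion gives
$$S:=\partial_rF=-\sum_\ell G_\ell\partial_r\chi_\ell,\qquad\partial_zF=a'(\chi_L-2\pi)-\sum_\ell G_\ell\partial_z\chi_\ell.$$

By (7), the lowest center lies within half a radius of the center of each bump in use. Centers and radii move at speed $\mathcal O(a')$. Thus every window that is not fading satisfies
$$-\partial_r\chi_\ell\ge\tfrac12\|\nabla_x\chi_\ell\|,\qquad|\partial_z\chi_\ell|\le Ca'(-\partial_r\chi_\ell).$$
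A fading window has $\partial_r\chi_\ell\le0$. It also has $\partial_z\chi_\ell\le0$, because $\theta_{d,h}\le\theta_{p,R}$. Since $2w<h$, it equals $1$ near any point where $\pi>0$.

If $\pi\le1/4$, these facts give $\partial_zF\ge a'(1/3-CS)$.

If $\pi>1/4$, then each $\chi_\ell>1/4$ and $G_\ell\ge t_\ell/4$. All radii at level $\ell$ are at most $t_\ell$. Using $1-\theta\le|\theta'|$, we get
$$S\ge\tfrac18\sum_\ell(1-\chi_\ell)\ge\tfrac18(1-\pi),$$
and therefore $\partial_zF\le a'(-1+(16+C)S)$.

In both cases, either $S$ or $|\partial_zF|$ is bounded below, which proves the claim. A point with $F\le-K$ and $\|\nabla F\|<c_0$ must thus have $z>Z$, with $x$ within $2h_L$ of the final exit.

**Part 4. The exit is hard to locate.** Consider a game on a block of level $\ell$ with known entry. A *move* is either a query or a guess.

- A query at a point in the block's time interval returns the value and all derivatives of $U_\ell$, or of $F$ if $\ell=L$.
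- A guess is a point of $\mathbb R^m$ and receives no answer. It wins if it is within $2v_\ell h_\ell$ of the exit, or within $2h_L$ if $\ell=L$.

A guess independent of the exit wins with probability $\mathcal O(1/t_\ell)$.

Put $M_0=1$ and $M_\ell=\lfloor b_\ell/2\rfloor M_{\ell-1}$, so $M_\ell=\Theta(t_\ell/t_0)$. We show by induction that $M_\ell$ moves win with probability $o(1)$, uniformly over strategies. Level $0$ is immediate. For $\ell\ge1$, fix a deterministic strategy and pad it with idle moves.

Let $\zeta_i$ be the time at which S6 of stage $i$ has covered half its distance. Define $\mathcal E_i$ as the union of two sets:

- (α) the support of $\chi_{\ell-1}$ in stage $i$, from the start of S3 to the start of the fade;
- (β) the support of the radius-$h$ bump that fades in at $d$ and then moves in S6, from the start of the fade to $\zeta_i$.

Let $\mathcal P_i$ consist of the support of $\chi_\ell$ after $\zeta_i$, together with the winning guesses.

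The $i$th *surrogate oracle* is truthful through S2 of stage $i$. Afterwards it replaces $\chi_{\ell-1}$ and the incoming bump by zero, and it uses $\chi_\ell=0$ after the fade. It agrees with the true oracle outside $\mathcal E_i\cup\mathcal P_i$. It depends only on the earlier stages and on the inner block and pause of stage $i$.

Run phases $i=1,\dots,b$, answering with surrogate $i$ in phase $i$. A phase ends after $M_{\ell-1}$ answered moves, in which case it is *full*. It ends earlier if a move in $\mathcal E_i$ is proposed, and that move passes unanswered to the next phase. The state at the start of phase $i$ depends only on earlier stages.

Call *virtual* the $M_{\ell-1}$ moves that phase $i$ would make if it were never interrupted. They are independent of the vector $u$ of stage $i$, of $p_i,\dots,p_b$, and of the fresh randomness in later stages. We bound three probabilities.

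*Hitting (α).* Condition on the earlier stages, on $u$ and on the pause. The window is centered at $e+\lambda u$ with $\lambda$ known. A hit is therefore a guess of $e$ within $2w$. The virtual moves define a strategy for the inner game, so by induction this has probability $o(1)$.

*Hitting (β).* The center is $(1-\lambda)(e+u)+\lambda p_i$ with $\lambda\le1/2$. A hit confines $u$ to a ball of radius $4h$. Over all virtual moves, this has probability $\mathcal O(M_{\ell-1}v^{-m})=\mathcal O(1/t_0)$.

*Hitting $\mathcal P_i$.* At a time after $\zeta_i$, the window $\chi_\ell$ is supported in a ball of radius $2R$ during S4, and $2h$ otherwise. Its center is $\lambda p_{i'}$ plus terms independent of $p_{i'}$, where $i'\ge i$ and $\lambda\ge1/2$ are determined by the time. For $\ell<L$, one virtual move hits with probability $\mathcal O((R/\Lambda_\ell)^m)=\mathcal O(1/t_\ell)$. For $\ell=L$, the random pause gives the bound
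$$\mathcal O\Big(\big(h/\Lambda_L\big)^m+\big(R/\Lambda_L\big)^m\,\frac{h\ln T}{t_{L-1}}\Big)=\mathcal O\Big(\frac{\ln T}T\Big).$$
Guesses obey the same final bounds.

There are at most $t_\ell/t_0$ virtual moves in total. With probability $1-o(1)$, none lies in the set $\mathcal P_i$ of its phase. All answers are then truthful, and no answered move wins.

Each phase is full with probability $1-o(1)$. By Markov's inequality, at least half are full with probability $1-o(1)$. On both events, the first $M_\ell$ moves do not win. This completes the induction.

Queries to $F$ with $z<0$ reveal nothing. Those with $z>Z$ can be treated as guesses and answered by zero until one wins. By Part 3, $M_L$ queries find a point with $F\le-K$ and $\|\nabla F\|<c_0$ with probability $o(1)$.

**Part 5. Coiling and scaling.** Put $\Lambda=\Lambda_L$. The function $F$ is supported in a cylinder of radius $3\Lambda$ and length $\mathcal O(T)$.

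Take a self-avoiding path in $\mathbb Z^k$ with $\Theta(T/\Lambda)$ edges inside a cube of side $\mathcal O((T/\Lambda)^{1/k})$. Round its corners with one fixed smooth planar arc, and scale it by a large constant times $\Lambda$. A parallel normal frame gives a deterministic embedding $\Gamma$ of a neighborhood of the cylinder.

Up to isometries and scaling, this embedding consists of finitely many model pieces. Hence the $q$th derivatives of $\Gamma$ and $\Gamma^{-1}$ are $\mathcal O(\Lambda^{1-q})$ for $1\le q\le3$. After a translation, its image lies in $B(0,N)$ with
$$N=C(\Lambda^mT)^{1/k}=CT^{1/s+2/k}.$$

Extend $\Phi=F\circ\Gamma^{-1}$ by zero. Since $h_\ell\le\Lambda$, the bounds (9) persist. Over a distance $\varrho$, the Hessian of each term therefore changes by
$$\mathcal O\big(\min\{h_\ell^\nu,h_\ell^{\nu-1}\varrho\}\big)=\mathcal O(\varrho^\nu).$$
For a small constant $c_1$, the function $\phi(\xi)=c_1N^{-s}\Phi(N\xi)$ has a $(1,\nu)$-Hölder Hessian and is supported in the unit ball. It follows that $|\phi|$, $\|\nabla\phi\|$ and $\|\nabla^2\phi\|$ are at most one. Define
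$$f(\xi,y)=\phi(\xi)+\tfrac12\|y\|^2\quad\text{on }\mathbb R^k\times\mathbb R^{n-k},\qquad x^0=(\Gamma(0,0)/N,\,0).$$

Since $f(x^0)<0$, the level set lies in $\{\|\xi\|\le1,\ \|y\|\le\sqrt2\}$. Also $\lambda_{k+1}\ge1$ everywhere. So (2) holds with $\mu=1/2$ and $\omega=\rho_1/4$. On $\Sigma_\omega$ we have $\|y\|\le\rho_1/4$, which bounds $J$ in terms of $k$ and $\nu$.

The gradient threshold of Part 3 becomes $c_2N^{1-s}$ for a constant $c_2>0$. Choose $T$ so that this equals $2\epsilon$. Then $T=\Theta(\epsilon^{-\beta_k})$, and for small $\epsilon$,
$$M_L=\Theta(T^{1-\gamma^L})\ge\epsilon^{-\beta_k+\vartheta}+1.$$
Count the algorithm's output as one more query. By Part 4, its success probability over the random $f$ is $o(1)$. Some realization of $f$ therefore proves Theorem 4. ∎

## Appendix B. Capped conjugate gradient method

We use only the following properties of the procedure of Royer, O'Neill and Wright [13, Lemma 3]. They are also recorded in [17, Appendix B].

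**Lemma 8.** Given a symmetric matrix $H$, a vector $g\ne0$, a damping parameter $\sigma>0$ and an accuracy $\zeta\in(0,1)$, `CappedCG` terminates and returns $d\ne0$ of one of two types.

1. Type SOL satisfies
$$\sigma\|d\|^2\le d^{\rm T}(H+2\sigma I)d=-g^{\rm T}d,\qquad\|(H+2\sigma I)d+g\|\le\zeta\sigma\|d\|/2.$$
2. Type NC satisfies $d^{\rm T}Hd<-\sigma\|d\|^2$.
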